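# Wireless Network Simplification with Multiple Antennas: Order-Optimal Relay Selection in the Gaussian Diamond Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nazaroglu, Özgür and Fragouli proved that in a Gaussian diamond network of single-antenna nodes, some $k$ of the $N$ relays retain a fraction $\frac{k}{k+1}$ of the cut-set bound $\overline C$, up to an additive gap. We remove the single-antenna assumption. Let the source and the destination have $n$ antennas in total, and let the relays be full-duplex with at most $m$ antennas each. For arbitrary fixed channel matrices known to all nodes, we show that some $k$ relays achieve the rate $\frac{k}{k+7n}\overline C-O(n\log(mnN))$. We also show that no fraction above $\frac{k}{k+n/2}$ can be guaranteed for all $N$. Thus, for $\epsilon\le 1/2$, the worst-case number of relays needed to keep a fraction $1-\epsilon$ of the capacity, up to a channel-independent gap, is $\Theta(n/\epsilon)$.

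If the source or the destination has one antenna, the guarantee improves to $\frac{k}{k+n-1}$, which contains the fraction $\frac{k}{k+1}$ as a special case. For $k=1$ and any numbers of antennas, the best possible fraction is exactly $1/n$. In a unit-cost model of real computation, the relays can be found in expected polynomial time.

## I. Introduction

A source that reaches its destination through many wireless relays may not need them all. Each active relay consumes power and has to be coordinated with the others. Network simplification asks how much of the capacity is certain to survive when only a prescribed number of well-chosen relays stay on.

Nazaroglu, Özgür and Fragouli [1] answered this question for the Gaussian diamond network, in which the source broadcasts to $N$ relays and the relays share a multiple-access channel to the destination. If every node has one antenna, the best $k$ relays keep a fraction $k/(k+1)$ of the capacity up to an additive gap, and this fraction is tight.

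That guarantee fails with multiple antennas. Give the source and the destination two antennas each, and take four relays. Two have very strong source links and reach different destination antennas over links of capacity $R$. The other two have very strong destination links and hear different source antennas over links of capacity $R$. The capacity is about $4R$, but one relay keeps only a quarter of it and two keep only a half. Does the retained fraction still approach one as $k$ grows, uniformly in $N$? If so, how fast?

Let $n$ be the total number of antennas at the source and the destination, and let $m$ bound the number of antennas at a relay. Our main result is that, for all channel matrices, the capacity $C_k$ of the best $k$-relay subnetwork satisfies
$$
C_k\ \ge\ \frac{k}{k+7n}\,\overline C-O\big(n\log(mnN)\big),
$$
where $\overline C$ is the cut-set bound of the full network. We also construct networks in which $k$ relays keep at most a fraction arbitrarily close to $k/(k+n/2)$. The number of relays needed for a given fraction is therefore determined up to an absolute constant factor. It is proportional to the number of terminal antennas and does not depend on $N$ or $m$.

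The proof in [1] uses the fact that, with scalar channels, a cut is essentially determined by the strongest link on each side. With multiple antennas, a cut also depends on the directions of the links, and the relays cannot be ordered by strength. Any one cut can still be approximately preserved by $n$ relays. The difficulty is to preserve all $2^N$ cuts with the same small set.

We choose the relays in rounds. Information may initially pass through unselected relays at a small price, which is roughly doubled in each round. To compensate, we add relays sampled in proportion to the rates they carry. By duality, a sample can fail only on a nested family of cuts, and we show that such families have short descriptions. The sample sizes decrease geometrically, and after the last round the unselected relays contribute nothing. This argument is also an algorithm.

## II. Related Work and Positioning

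The closest earlier work besides [1] is by Nazaroglu, Ebrahimi, Özgür and Fragouli [2], who introduced the multiple-antenna problem. Their main result concerns two antennas at each terminal and individual relay channels of equal capacity. In that case two relays achieve approximately the whole capacity. We allow any numbers of antennas, any channel matrices and any $k$. To our knowledge, no fraction tending to one with $k$, uniformly in $N$, was previously established in this generality.

Ezzeldin, Sengupta and Fragouli [3] found the worst-case fraction kept by one route in general and layered networks. They also proved antenna-selection bounds for a single MIMO channel. Our Lemma 3(d) is a bound of that kind, and such a bound suffices for $k=1$. Half-duplex diamond networks with single antennas are studied in [4], [5].

A second line of work concerns the additive gap. Chern and Özgür [6] obtained gaps logarithmic in the number of relays, also with multiple antennas. Li and Kim [7] sharpened the single-antenna gap. These results improve the additive term in [1] and leave its fraction unchanged. From [6] we take the coarse quantization for noisy network coding [8], and the use of Edmonds' polymatroid intersection theorem [9] on the diamond network.

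Our other tools are maximum-volume bases, also called barycentric spanners [11], and the sample compression argument [13] for $\epsilon$-nets [12]. Lemma 3(b) is the stability property of compression schemes studied in [14]. Removing a logarithmic factor by resampling goes back to Chazelle and Friedman [15]. Sampling has been used to sparsify matroid intersection in [16], and adaptively, with a union bound over dual solutions, in [17]. The sample sizes there grow with the rank. In our problem the rank corresponds to the capacity, which is unbounded, so we need a count that depends only on the numbers of antennas.

## III. Model

The source $s$ has $n_s$ antennas, the destination $d$ has $n_d$ antennas, and $n=n_s+n_d$. Each relay $i\in[N]=\{1,\dots,N\}$ is full-duplex, with at most $m$ transmit and at most $m$ receive antennas. In each channel use,
$$
Y_i=H_{is}X_s+Z_i,\qquad Y_d=\sum_{i=1}^N H_{id}X_i+Z .
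$$
The complex matrices $H_{is},H_{id}$ are fixed and known to all nodes. All noise entries are independent $\mathcal{CN}(0,1)$ variables, and the relays operate causally. Every node has total average power at most one. This loses no generality, since the SNR can be absorbed in the matrices.

Let $C$ be the capacity, and let $C_\Gamma$ be the capacity when only the relays in $\Gamma\subseteq[N]$ transmit. For $1\le k\le N$, put $C_k=\max_{|\Gamma|\le k}C_\Gamma$. With $\overline\Lambda=[N]\setminus\Lambda$, the cut-set bound is
$$
C\le\overline C=\sup\ \min_{\Lambda\subseteq[N]} I(X_s,X_\Lambda;Y_d,Y_{\overline\Lambda}\mid X_{\overline\Lambda}),
$$
where the supremum is over joint input distributions that meet the power constraints. We write $\log$ for the base-two logarithm and $\preceq$ for the positive semidefinite order.

## IV. Main Results

Throughout, let
$$
G=2n_s\log(mn_sN)+2n_d\log(mn_dN)+n_s+2 .
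$$

**Theorem 1.** *In every network of Section III, and for every $1\le k\le N$,*
$$
C_k\ \ge\ \frac{k}{k+7n}\,\overline C-G. \tag{1}
$$
*Conversely, for all $k,n_s,n_d$ and $\eta>0$, there is an $N$ for which there are $N$-relay networks, with single-antenna relays and arbitrarily large capacity $C$, such that*
$$
C_k\ \le\ \Big(\frac{k}{k+n/2}+\eta\Big)C. \tag{2}
$$

**Remark 1.** To keep a fraction $1-\epsilon$ up to a channel-independent gap, $\lceil 7n(1-\epsilon)/\epsilon\rceil$ relays always suffice. In the worst case over $N$ and the channels, at least $n(1-\epsilon)/(2\epsilon)$ relays are necessary.

The fraction can be improved when one terminal has a single antenna, and when $k$ is small compared with $n$.

**Theorem 2.** *Let $1\le k\le N$.*

*(a) If $\min(n_s,n_d)=1$, then $C_k\ge\frac{k}{k+n-1}\overline C-G$.*

*(b) For all $n_s,n_d$, we have $C_k\ge\frac{k}{2k+n-2}\overline C-G$. Conversely, for $k\le n$ and $\eta>0$, there are networks of $n$ single-antenna relays, with arbitrarily large capacity, such that $C_k\le(k/n+\eta)C$.*

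By part (b), the best fraction for $k=1$ is exactly $1/n$. The best fraction is asymptotic to $k/n$ whenever $k/n\to0$.

**Remark 2.** For $m=n_s=n_d=1$, our proof gives
$$
C_k\ge\frac{k}{k+1}\big(\overline C-3\log N\big)-\log(k+1)-\log e .
$$
This recovers the fraction of [1]. The additive term is within six bits of the one obtained by combining [1] and [7], and we claim no improvement in this special case.

**Remark 3.** For fixed $k$ and fixed numbers of antennas, any guarantee $C_k\ge\alpha\overline C-G'$ with $\alpha>0$ needs $G'\ge\alpha\max(n_s,n_d)\log N-O(1)$. To see this, divide $N$ single-antenna relays evenly among the antennas of the larger terminal, using unit gains, and make their links to the other terminal very strong. Independent Gaussian inputs give $\overline C\ge\max(n_s,n_d)\log N-O(1)$, while $C_k=O(1)$.

For the last result, we count each of the following as one step: an arithmetic operation or comparison on reals, a uniform random draw, and an evaluation of the log-determinant of a weighted cut.

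**Theorem 3.** *A set of at most $k$ relays achieving any one of the lower bounds in Theorems 1 and 2, under its hypotheses, can be found in an expected number of steps polynomial in $N$.*

Section V reduces these statements to a combinatorial problem. Theorems 1 and 2 are proved in Section VI, and Theorem 3 in Section VII.

## V. Approximating the Cut-Set Upper Bound

### A. Upper and Lower Bounds

Put $A_i=H_{id}H_{id}^\dagger$ and $B_i=H_{is}^\dagger H_{is}$. For $S\subseteq[N]$, let $A(S)=\sum_{i\in S}A_i$, $B(S)=\sum_{i\in S}B_i$, and
$$
f(S)=\log\det\big(I+A(S)\big),\qquad g(S)=\log\det\big(I+B(S)\big).
$$
Define
$$
\omega(\Gamma)=\min_{\Lambda\subseteq\Gamma}\big[f(\Lambda)+g(\Gamma\setminus\Lambda)\big],\qquad
\omega=\omega([N]),\qquad \omega_k=\max_{|\Gamma|\le k}\omega(\Gamma).
$$
Note that $\omega(\Gamma)$ is nondecreasing in $\Gamma$. Appendix A gives the standard derivation of the bounds
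$$
\overline C\le\omega+n_d\log N,\qquad C_\Gamma\le\omega(\Gamma)+n_d\log N, \tag{3}
$$
and, for $|\Gamma|\le k$,
$$
C_\Gamma\ge\omega(\Gamma)-G_k,\qquad G_k=n_d\log m+n_s\log\big(n_s(mk+1)\big)+\log e. \tag{4}
$$
We will often use the fact that, for an $r\times r$ matrix $M\succeq0$ and $c\ge1$,
$$
\log\det(I+cM)\le\log\det(I+M)+r\log c. \tag{5}
$$

### B. Rate Vectors

The functions $f$ and $g$ are rank functions of Gaussian multiple-access channels. They are therefore *polymatroid functions*: nondecreasing, submodular and zero on the empty set. For $x\in\mathbb R_{\ge0}^N$, write $x(S)=\sum_{i\in S}x_i$ and $|x|=x([N])$. Let
$$
P(f)=\{x\ge0:\ x(S)\le f(S)\text{ for all }S\},\qquad P(f,g)=P(f)\cap P(g).
$$
One may think of $x_i$ as the rate carried by relay $i$. Splitting $x(\Gamma)$ along a minimum cut of $\Gamma$ gives
$$
x(\Gamma)\le\omega(\Gamma)\qquad\text{for all }x\in P(f,g). \tag{6}
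$$

We use two forms of Edmonds' intersection theorem [9], [10, Ch. 46]. Both hold for any two real-valued polymatroid functions. First,
$$
\max_{x\in P(f,g)}|x|=\min_{\Lambda\subseteq[N]}\big[f(\Lambda)+g(\overline\Lambda)\big]. \tag{7}
$$
Second, for every nonnegative integer vector $w$, there are nonnegative integer vectors $u,v$ with $u+v=w$ and
$$
\max_{x\in P(f,g)}\sum_i w_ix_i=\sum_{t\ge1}\Big[f(\{i:u_i\ge t\})+g(\{i:v_i\ge t\})\Big]. \tag{8}
$$
This is the total dual integrality of polymatroid intersection, with the dual solution supported on two chains of sets.

## VI. $k$ Relays Approximately Achieve a $\frac{k}{k+7n}$ Fraction of the Capacity

We start with an informal look at $k=1$, ignoring additive gaps. Suppose each relay has $f(\{i\})<\omega/n$ or $g(\{i\})<\omega/n$, and let $\Lambda$ consist of the relays of the first kind. The destination observes only $n_d$ dimensions, so $f(\Lambda)$ is essentially attained by $n_d$ relays. Hence $f(\Lambda)$ is below $n_d\omega/n$. Likewise $g(\overline\Lambda)$ is below $n_s\omega/n$. This cut has value below $\omega$, which is impossible.

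To keep track of the gaps, set
$$
\lambda_d=mn_dN,\quad \lambda_s=mn_sN,\quad \gamma_d=n_d\log\lambda_d,\quad \gamma_s=n_s\log\lambda_s,\quad \gamma=\gamma_s+\gamma_d .
$$
The theorems rest on two lemmas.

**Lemma 1.** *For $1\le k\le N$:*

*(a) if $\min(n_s,n_d)=1$, then $\omega_k\ge\frac{k}{k+n-1}(\omega-\gamma)$;*

*(b) $\omega_k\ge\frac{k}{2k+n-2}(\omega-\gamma)$;*

*(c) $\omega_k\ge\frac{k}{k+7n}\,\omega-\gamma$.*

**Lemma 2.** *Let $R>0$.*

*(a) For every integer $L\ge k$, there is a network of $N=Ln_sn_d$ single-antenna relays with*
$$
\omega\ge LR,\qquad \omega_k\le\frac{k}{k+n/2}(L+1)R+n\log N .
$$

*(b) There is a network of $n$ single-antenna relays with $\omega=nR$ and $\omega_k\le kR$ for all $k\le n$.*

*Proof of Theorems 1 and 2.* Each part of Lemma 1 gives $\omega_k\ge\alpha\omega-\gamma$ for the corresponding fraction $\alpha\le1$. By (3) and (4),
$$
C_k\ge\alpha\overline C-n_d\log N-\gamma-G_k .
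$$
Since $mk+1\le2mN$, we have $n_d\log N+G_k\le\gamma+n_s+2$. As $G=2\gamma+n_s+2$, all three lower bounds follow. Remark 2 follows in the same way from Lemma 1(a), with $\gamma=2\log N$.

For (2), fix $L\ge k$ with $1/L<\eta$, and let $R\to\infty$ in Lemma 2(a). The gaps in (3) and (4) do not depend on $R$, so
$$
C\ge LR-O(1),\qquad C_k\le\frac{k}{k+n/2}(L+1)R+O(1).
$$
Thus (2) holds for all large $R$. The converse in Theorem 2(b) follows in the same way from Lemma 2(b). $\square$

We prove parts (a) and (b) of Lemma 1 here. Part (c) and Lemma 2 are proved in Appendix B. All three parts of Lemma 1 use a rule that represents a set of relays by a few of its members.

**Lemma 3.** *To every $S\subseteq[N]$ one can assign a subset $\pi_d(S)\subseteq S$, called its core, such that:*

*(a) $|\pi_d(S)|\le n_d$;*

*(b) if $\pi_d(S)\subseteq S'\subseteq S$, then $\pi_d(S')=\pi_d(S)$;*

*(c) $A_i\preceq mn_d\,A(\pi_d(S))$ for all $i\in S$;*

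*(d) $f(S)\le f(\pi_d(S))+\gamma_d$.*

*There is a rule $\pi_s$ with the same properties for $B_i$, $g$, $n_s$ and $\gamma_s$.*

*Proof.* Say that relay $i$ owns the columns of $H_{id}$. There are at most $m$ of them, and $A_i$ is the sum of $hh^\dagger$ over these columns $h$. Among the vectors owned by $S$, choose a basis $h_1,\dots,h_r$ of their span that has the largest volume. Break ties by a fixed total order on sets of indexed columns. Let $\pi_d(S)$ be the set of owners of this basis, which is empty if the span is zero.

Part (a) holds because $r\le n_d$. For (b), the vectors of $S'$ have the same span as those of $S$. Every candidate basis for $S'$ is therefore a candidate for $S$. The basis chosen for $S$ is available for $S'$, so it is chosen again.

For (c), let $h=\sum_jc_jh_j$ be owned by $S$. Replacing $h_j$ by $h$ multiplies the volume by $|c_j|$, so $|c_j|\le1$. By Cauchy–Schwarz,
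$$
hh^\dagger\preceq n_d\sum_jh_jh_j^\dagger\preceq n_d\,A(\pi_d(S)).
$$
Summing over the columns of $H_{id}$ gives (c). Summing (c) over $i\in S$ and applying (5) gives (d). For $\pi_s$, use the columns of $H_{is}^\dagger$. $\square$

**Lemma 4.** *Let $x\in P(f)$ and $\delta\ge0$. Suppose every $i\in\Lambda$ belongs to a set $S_i$ with $f(S_i)-x(S_i)\le\delta$. Then*
$$
f(\Lambda)\le|x|+n_d\delta+\gamma_d .
$$
*The same holds for $g$, with $n_s$ and $\gamma_s$.*

*Proof.* The function $S\mapsto f(S)-x(S)$ is nonnegative and submodular, hence subadditive. The set $S=\bigcup_{i\in\pi_d(\Lambda)}S_i$ therefore satisfies $f(S)\le|x|+n_d\delta$. It contains $\pi_d(\Lambda)$, so Lemma 3(d) finishes the proof. $\square$

*Proof of Lemma 1(a) and (b).* We may assume $\omega>\gamma$. Let $e_i$ be the $i$th unit vector. In each part we build a vector $x\in P(f,g)$ with at most $k$ nonzero entries, and then apply (6) to its support.

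(a) By symmetry, assume $n_s=1$. Put $\delta=(\omega-\gamma)/(k+n_d)$. We choose relays $i_1,\dots,i_k$, possibly with repetitions, such that for each $j$,
$$
\delta(e_{i_1}+\dots+e_{i_j})\in P(f),\qquad g(\{i_j\})\ge(k+1-j)\delta .
$$
At step $j$, let $x=\delta(e_{i_1}+\dots+e_{i_{j-1}})$ and $\Lambda=\{i:x+\delta e_i\notin P(f)\}$. Lemma 4 gives $f(\Lambda)\le(j-1+n_d)\delta+\gamma_d$. Therefore
$$
g(\overline\Lambda)\ge\omega-f(\Lambda)\ge(k+1-j)\delta+\gamma_s .
$$
By Lemma 3(a) and (d), $\pi_s(\overline\Lambda)$ consists of one relay, and this relay can serve as $i_j$.

The final vector $x$ also lies in $P(g)$. Indeed, if $j$ is the first index with $i_j\in S$, then $x(S)\le(k+1-j)\delta\le g(S)$. Hence $\omega_k\ge k\delta$, and $n_d=n-1$.

(b) Start from $x=0$. In each step, let $\delta$ be the largest amount by which a single entry of $x$ can be increased within $P(f,g)$, and make this increase.

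Before the increase, every relay belongs to a set $S$ with $f(S)-x(S)\le\delta$ or $g(S)-x(S)\le\delta$. Let $\Lambda$ consist of the relays of the first kind. Applying Lemma 4 to both sides gives
$$
\omega\le f(\Lambda)+g(\overline\Lambda)\le2|x|+n\delta+\gamma .
$$
Thus $\Delta=\omega-\gamma-2|x|$ is replaced by $\Delta-2\delta\le(1-2/n)\Delta$. After $k$ steps,
$$
\Delta\le\Big(1-\frac2n\Big)^k(\omega-\gamma)\le\frac{n-2}{n-2+2k}(\omega-\gamma).
$$
The last inequality is trivial for $n=2$ and follows from Bernoulli's inequality otherwise. Rearranging gives $|x|\ge\frac{k}{2k+n-2}(\omega-\gamma)$. $\square$

The guarantee in (b) never exceeds one half. The construction for (c) gets past this limit by optimizing all the rates again in every round.

## VII. Algorithmic Complexity

We now prove Theorem 3. Given evaluation oracles, submodular function minimization and weighted polymatroid intersection can be solved in strongly polynomial time [10, Chs. 45 and 47].

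The value $\omega$ is the minimum of a submodular function. So is the largest amount by which $x_i$ can be increased within $P(f)$, namely $\min_{S\ni i}[f(S)-x(S)]$, and likewise for $g$. In the proof of Lemma 1(a), we may take $i_j$ to be the member of $\overline\Lambda$ with the largest $g(\{i\})$. The constructions for parts (a) and (b) therefore need $O(kN)$ submodular minimizations.

For part (c), Appendix B uses part (b) if $k\le6n$. Otherwise it uses at most $1+\log k$ rounds. Each round samples at most $k$ relays according to an optimal solution of a weighted intersection problem. The sample is acceptable if it satisfies inequality (11) below. This happens with probability at least $1/6$, and it can be tested by solving one more such problem. We resample until the test succeeds, so the expected number of intersection problems is $O(\log k)$.

The maximum-volume bases of Lemma 3 appear only in the analysis and are never computed. $\square$

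## VIII. Conclusions

In full-duplex Gaussian diamond networks with $n$ terminal antennas, the best fraction of the capacity that $k$ relays can guarantee for all $N$, up to a channel-independent gap, lies between $k/(k+7n)$ and $k/(k+n/2)$. We have not determined it exactly, except for $k=1$ and for $n=2$. It remains open whether the guarantee $k/(k+n-1)$ holds for all $k$ when both terminals have several antennas.

## Appendix A. Bounds on the Capacity (derivation of (3) and (4))

For any input distribution and any cut,
$$
I(X_s,X_\Lambda;Y_d,Y_{\overline\Lambda}\mid X_{\overline\Lambda})
\le h\Big(\sum_{i\in\Lambda}H_{id}X_i+Z\Big)-h(Z)+h(Y_{\overline\Lambda})-h(Z_{\overline\Lambda}).
$$
The covariance of $X_s$ has trace at most $1$, so it is $\preceq I$. The covariance of $X_\Lambda$ has trace at most $N$, so it is $\preceq NI$. Gaussian vectors maximize entropy for a given covariance, and $\det(I+MM^\dagger)=\det(I+M^\dagger M)$. The right side is therefore at most
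$$
\log\det\big(I+NA(\Lambda)\big)+g(\overline\Lambda)\le f(\Lambda)+g(\overline\Lambda)+n_d\log N .
$$
Minimizing over $\Lambda$, in the full network or in a subnetwork, gives (3).

For (4), noisy network coding [8, Theorem 1] shows that, for independent inputs and quantized outputs $\hat Y_i$ generated separately from each $Y_i$,
$$
C_\Gamma\ge\min_{\Lambda\subseteq\Gamma}\Big[I(X_s,X_\Lambda;Y_d,\hat Y_{\Gamma\setminus\Lambda}\mid X_{\Gamma\setminus\Lambda})-I(Y_\Lambda;\hat Y_\Lambda\mid X_s,X_\Gamma,\hat Y_{\Gamma\setminus\Lambda},Y_d)\Big].
$$
Following [6], take $X_s\sim\mathcal{CN}(0,I/n_s)$, $X_i\sim\mathcal{CN}(0,I/m)$ and $\hat Y_i=Y_i+\hat Z_i$, with independent $\hat Z_i\sim\mathcal{CN}(0,mkI)$. The first term equals
$$
\log\det\Big(I+\frac{A(\Lambda)}{m}\Big)+\log\det\Big(I+\frac{B(\Gamma\setminus\Lambda)}{n_s(mk+1)}\Big).
$$
The second is at most $mk\log(1+\frac1{mk})\le\log e$. Now (5) gives (4).

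## Appendix B. The Combinatorial Problem (proofs of Lemmas 1(c) and 2)

For a set $\Gamma$ of selected relays, define the polymatroid functions
$$
\begin{aligned}
f_\Gamma(S)&=\log\det\big(I+A(S)+(\lambda_d-1)A(S\cap\Gamma)\big),\\
g_\Gamma(S)&=\log\det\big(I+B(S)+(\lambda_s-1)B(S\cap\Gamma)\big).
\end{aligned}
$$
They describe an auxiliary network in which the links of the selected relays are amplified. The amplification lets us pay the gap $\gamma$ only once, at the end. For real $T\ge1$, let
$$
V(\Gamma,T)=\max_{x\in P(f_\Gamma,g_\Gamma)}\Big[\,|x|-\frac1T\,x(\overline\Gamma)\Big].
$$
Here $1/T$ is the price per unit of rate sent through unselected relays.

By (7),
$$
V(\emptyset,T)=\Big(1-\frac1T\Big)\omega. \tag{9}
$$
For $T=1$ the objective is $x(\Gamma)$, which is at most $f_\Gamma(\Lambda)+g_\Gamma(\Gamma\setminus\Lambda)$ for every $\Lambda\subseteq\Gamma$. So (5) gives
$$
V(\Gamma,1)\le\omega(\Gamma)+\gamma. \tag{10}
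$$
The following proposition shows how to raise the price without lowering $V$.

**Proposition 1.** *Let $T\ge1$ be an integer, and let $\rho\in[13/7,4]$ be such that $\ell=7n(\rho-1)T$ is an integer. For every $\Gamma$, there is a set $Q\subseteq\overline\Gamma$ with $|Q|\le\ell$ and*
$$
V(\Gamma\cup Q,T)\ge V(\Gamma,\rho T). \tag{11}
$$
*More precisely, let $x$ attain $V(\Gamma,\rho T)$. If $x(\overline\Gamma)=0$, then $Q=\emptyset$ works. Otherwise, make $\ell$ independent draws from $\overline\Gamma$ with probabilities proportional to $x_i$. The set drawn satisfies (11) with probability at least $1/6$.*

We first deduce the lemma from the proposition.

*Proof of Lemma 1(c).* If $k\le6n$, then $2k+n-2\le k+7n$, and the claim follows from part (b).

Let $k>6n$, and put $T_0=1+k/(7n)>13/7$. Let $T_1$ be the largest of $1,2,4,\dots$ with $T_0/T_1\ge13/7$. Then $T_0/T_1<26/7<4$. Continue with $T_{j+1}=T_j/2$ until $T_r=1$.

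Starting from $\Gamma=\emptyset$, apply Proposition 1 with $T=T_j$ and $\rho=T_{j-1}/T_j$, for $j=1,\dots,r$. Each number $7n(T_{j-1}-T_j)$ is an integer. The final set satisfies
$$
|\Gamma|\le\sum_{j=1}^r7n(T_{j-1}-T_j)=7n(T_0-1)=k .
$$
By (9), (10) and (11),
$$
\omega(\Gamma)+\gamma\ge V(\Gamma,1)\ge V(\emptyset,T_0)=\frac{k}{k+7n}\,\omega. \qquad\square
$$

Proposition 1 rests on a sampling statement. Given $Q\subseteq[N]$ and labels $u,v:Q\to\{0,\dots,T\}$, define for every relay $i\in[N]$
$$
\begin{aligned}
\bar u_i&=\max\big\{t\in[T]:\ A_i\preceq mn_d\,A(\{j\in Q:u_j\ge t\})\big\},\\
\bar v_i&=\max\big\{t\in[T]:\ B_i\preceq mn_s\,B(\{j\in Q:v_j\ge t\})\big\}.
\end{aligned} \tag{12}
$$
Here and below, the maximum of an empty set is zero.

**Proposition 2.** *Let $T,\rho,\ell$ be as in Proposition 1. Let $Q$ be the set obtained from $\ell$ independent draws from a distribution $\mu$ on $[N]$. With probability at least $1/6$, the following holds simultaneously for all labels $u,v:Q\to\{0,\dots,T\}$ with $u+v=T$ on $Q$:*
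$$
\mu\big(\{i:\bar u_i+\bar v_i<T\}\big)\le1/\rho .
$$

*Proof of Proposition 1.* Let $\sigma=x(\overline\Gamma)$. If $\sigma=0$, then $V(\Gamma,T)\ge|x|=V(\Gamma,\rho T)$. Otherwise, let $\mu(i)=x_i/\sigma$ on $\overline\Gamma$ and $\mu(i)=0$ on $\Gamma$. Suppose that $Q$ has the property in Proposition 2, and put $\Gamma'=\Gamma\cup Q$.

The quantity $T\,V(\Gamma',T)$ is the maximum of $\sum_iw_iy_i$ over $y\in P(f_{\Gamma'},g_{\Gamma'})$, where $w_i=T$ on $\Gamma'$ and $w_i=T-1$ elsewhere. By (8), there are nonnegative integer vectors $u,v$ with $u+v=w$ and
$$
T\,V(\Gamma',T)=\sum_{t=1}^T\Big[f_{\Gamma'}(\{i:u_i\ge t\})+g_{\Gamma'}(\{i:v_i\ge t\})\Big]. \tag{13}
$$
On $Q$ we have $u+v=T$. Form $\bar u,\bar v$ from the restrictions of $u,v$ to $Q$. Set $u_i^+=u_i$ for $i\in\Gamma'$ and $u_i^+=\max(u_i,\bar u_i)$ for $i\notin\Gamma'$. Define $v^+$ in the same way.

Fix $t\in[T]$, and let $S=\{i:u_i\ge t\}$ and $S^+=\{i:u_i^+\ge t\}$. We claim that
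$$
f_\Gamma(S^+)\le f_{\Gamma'}(S). \tag{14}
$$
Every $i\in S^+\setminus S$ lies outside $\Gamma'$ and has $\bar u_i\ge t$. The sets in (12) decrease with $t$, so $A_i\preceq mn_d\,A(S\cap Q)$. Since $Q$ is nonempty, there are at most $N-1$ such relays. Hence
$$
A(S^+\setminus S)\preceq(N-1)mn_d\,A(S\cap Q)\preceq(\lambda_d-1)A(S\cap Q).
$$
Adding the leftmost matrix to the matrix that defines $f_\Gamma(S)$ gives the one that defines $f_\Gamma(S^+)$. Adding the rightmost matrix instead gives the one that defines $f_{\Gamma'}(S)$, because $Q\cap\Gamma=\emptyset$. This proves (14).

As $x\in P(f_\Gamma)$, it follows that $f_{\Gamma'}(S)\ge x(S^+)$. The same reasoning applies to $g$. Substituting in (13),
$$
T\,V(\Gamma',T)\ge\sum_ix_i(u_i^++v_i^+).
$$
We always have $u_i^++v_i^+\ge T-1$. We have $u_i^++v_i^+\ge T$ unless $i\notin\Gamma'$ and $\bar u_i+\bar v_i<T$. By the choice of $Q$, these exceptional relays carry total rate at most $\sigma/\rho$. Therefore
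$$
V(\Gamma',T)\ge|x|-\frac{\sigma}{\rho T}=V(\Gamma,\rho T). \qquad\square
$$

*Proof of Proposition 2.* Let $\xi_1,\dots,\xi_\ell$ be the draws, and put $D=nT$.

*Step 1: describing the cores of a nested family.* A *destination description* is a pair $(\mathcal I,\mathcal E)$ with $\mathcal I\subseteq[\ell]$, $\mathcal E\subseteq[T]\times[n_d]$ and $|\mathcal I|=|\mathcal E|$. It is decoded into sets $K_1,\dots,K_T$ as follows. Begin with $J_1=\{\xi_j:j\in\mathcal I\}$. For $t=1,\dots,T$:

- Put $K_t=\pi_d(J_t)$.
- Obtain $J_{t+1}$ from $J_t$ by deleting, for each $(t,r)\in\mathcal E$, the $r$th smallest member of $K_t$, if it exists.

Decoding uses only the draws indexed by $\mathcal I$, of which there are at most $n_dT$. The number of descriptions is
$$
\sum_j\binom{\ell}{j}\binom{n_dT}{j}=\binom{\ell+n_dT}{n_dT}.
$$

We claim that for every nested family $Q\supseteq S_1\supseteq\dots\supseteq S_T$, some description decodes to $K_t=\pi_d(S_t)$ for all $t$. To see this, put
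$$
J_t=\bigcup_{t'\ge t}\pi_d(S_{t'}),\qquad J_{T+1}=\emptyset .
$$
Then $\pi_d(S_t)\subseteq J_t\subseteq S_t$, so $\pi_d(J_t)=\pi_d(S_t)$ by Lemma 3(b). Moreover, $J_t\setminus J_{t+1}\subseteq\pi_d(S_t)$. Let $\mathcal I$ contain one draw index for each member of $J_1$. Let $\mathcal E$ record, for each $t$, the positions of the members of $J_t\setminus J_{t+1}$ within $\pi_d(S_t)$. Each member of $J_1$ is deleted exactly once, so $|\mathcal I|=|\mathcal E|$. This description decodes as claimed.

*Source descriptions* are defined in the same way, with $\pi_s$ and $n_s$. The number of pairs consisting of one description of each kind is
$$
\binom{\ell+n_dT}{n_dT}\binom{\ell+n_sT}{n_sT}\le\binom{2\ell+D}{D}.
$$

*Step 2: a union bound.* Fix a pair of descriptions, decoding to $(K_t)$ and $(K'_t)$. Put
$$
\hat u_i=\max\{t:A_i\preceq mn_d\,A(K_t)\},\qquad \hat v_i=\max\{t:B_i\preceq mn_s\,B(K'_t)\},
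$$
and let $U=\{i:\hat u_i+\hat v_i<T\}$. Call the pair *bad* if $\mu(U)>1/\rho$ and $U\cap Q=\emptyset$.

The set $U$ is determined by at most $D$ specified draws, and the other draws are independent of these. So the pair is bad with probability at most $(1-1/\rho)^{\ell-D}$.

Write $z=\rho-1\in[6/7,3]$, so that $\ell=7zD$. Using $\binom ab\le(ea/b)^b$, the probability that some pair is bad is at most
$$
\Big[e(14z+1)\Big(1+\frac1z\Big)^{-(7z-1)}\Big]^D .
$$
Since $\ln(1+1/z)\ge2/(2z+1)$, this is at most $e^{-D\varphi(z)}$, where
$$
\varphi(z)=6-\frac{9}{2z+1}-\ln(14z+1).
$$
The derivative $\varphi'(z)$ has the sign of $4+196z-56z^2$, which is positive on $[6/7,3]$. Also,
$$
\varphi(6/7)=6-\frac{63}{19}-\ln13>0.1 .
$$
As $D\ge2$, the probability that some pair is bad is at most $e^{-0.2}<5/6$.

*Step 3: conclusion.* Suppose no pair is bad, and let $u+v=T$ on $Q$. By Step 1, some pair of descriptions decodes to
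$$
K_t=\pi_d(\{j\in Q:u_j\ge t\}),\qquad K'_t=\pi_s(\{j\in Q:v_j\ge t\}).
$$
Lemma 3(c) gives $\hat u_j\ge u_j$ and $\hat v_j\ge v_j$ for $j\in Q$. Thus $U\cap Q=\emptyset$. Since the pair is not bad, $\mu(U)\le1/\rho$.

Finally, each core is contained in the corresponding set in (12), so $\bar u\ge\hat u$ and $\bar v\ge\hat v$. Hence $\{i:\bar u_i+\bar v_i<T\}\subseteq U$. $\square$

*Proof of Lemma 2.* Below, a link of capacity $c$ is one with squared gain $2^c-1$.

(a) Index the relays by $(t,p,q)\in[L]\times[n_d]\times[n_s]$, and call $t$ the level of the relay. Relay $(t,p,q)$ has exactly two links:

- one to destination antenna $p$, of capacity $tR/n_d$;
- one from source antenna $q$, of capacity $(L+1-t)R/n_s$.

For a set $S$, let $a_p(S)$ be the largest level among its relays attached to destination antenna $p$. Let $b_q(S)$ be the largest value of $L+1-t$ among its relays attached to source antenna $q$. The matrices $A(S)$ and $B(S)$ are diagonal, so
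$$
\begin{aligned}
0&\le f(S)-\frac R{n_d}\sum_pa_p(S)\le n_d\log N,\\
0&\le g(S)-\frac R{n_s}\sum_qb_q(S)\le n_s\log N.
\end{aligned} \tag{15}
$$

For every cut $\Lambda$ and all $p,q$, we have $a_p(\Lambda)+b_q(\overline\Lambda)\ge L$. Indeed, if $a_p(\Lambda)<L$, then the relay $(a_p(\Lambda)+1,p,q)$ lies in $\overline\Lambda$. Averaging over $p$ and $q$ and using (15) gives $\omega\ge LR$.

Now let $\Gamma$ consist of $k$ relays, with levels $t_1\le\dots\le t_k$. Put $t'_j=L+1-t_j$ for $j\in[k]$, and set $t_j=t'_j=0$ for $j\notin[k]$. For $0\le j\le k$, define
$$
F_j=\frac1{n_d}\sum_{r=0}^{n_d-1}t_{j-r},\qquad F'_j=\frac1{n_s}\sum_{r=1}^{n_s}t'_{j+r}.
$$
Consider the cut of $\Gamma$ in which $\Lambda$ consists of the first $j$ relays. The nonzero values $a_p(\Lambda)$ come from distinct relays, so their sum is at most $n_dF_j$. Likewise $\sum_qb_q(\Gamma\setminus\Lambda)\le n_sF'_j$. By (15),
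$$
\omega(\Gamma)\le R(F_j+F'_j)+n\log N\qquad(0\le j\le k). \tag{16}
$$

The level $t_{k-r}$ appears in $\min(r+1,n_d)$ of the sums $F_j$. Therefore
$$
\sum_{j=0}^kF_j=\sum_{j=1}^kt_j-\frac1{n_d}\sum_{r=0}^{n_d-1}(n_d-1-r)\,t_{k-r}\ \le\ \sum_{j=1}^kt_j-\frac{n_d-1}2F_k .
$$
The last step is Chebyshev's sum inequality, since $n_d-1-r$ and $t_{k-r}$ are both nonincreasing in $r$. Symmetrically,
$$
\sum_{j=0}^kF'_j\le\sum_{j=1}^kt'_j-\frac{n_s-1}2F'_0 .
$$

Give weight $1$ to each inequality in (16). Add weight $(n_d-1)/2$ for $j=k$ and weight $(n_s-1)/2$ for $j=0$, so that the total weight is $k+n/2$. Since $F_0=F'_k=0$, the weighted sum of the numbers $F_j+F'_j$ is at most $\sum_{j=1}^k(t_j+t'_j)=k(L+1)$. Hence
$$
\omega(\Gamma)\le\frac{k}{k+n/2}(L+1)R+n\log N .
$$
Smaller sets obey the same bound by monotonicity.

(b) For each destination antenna, take one relay joined to it by a link of capacity $R$, and joined to the first source antenna by a link of capacity $nR$. For each source antenna, take one relay joined to it by a link of capacity $R$, and joined to the first destination antenna by a link of capacity $nR$.

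A cut that crosses a link of capacity $nR$ has value at least $nR$. The only other cut crosses all $n$ links of capacity $R$. These use distinct antennas, so its value is $nR$. Thus $\omega=nR$. In a subnetwork of at most $k$ relays, the cut that crosses only the links of capacity $R$ has value at most $kR$. $\square$
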